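# On the Number of Inputs Needed for Regularizability of Large Unstable LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair $(A,B)$ is regularizable if $\Pi_{\mathcal R(B)^\perp}A$ is Schur stable. We ask when a large system can be made regularizable with far fewer inputs than states, if the input directions may be chosen freely from a model. For real $n\times n$ matrices of bounded norm with a limiting Brown measure, we define a radius $r_*$ through the logarithmic potential of that measure. If $r_*<1$, then $o(n)$ inputs suffice. If $r_*>1$, a positive fraction of $n$ is necessary. This follows from a description of all limiting eigenvalue distributions of compressions of codimension $o(n)$. For example, a plant with independent centered Gaussian entries needs $o(n)$ inputs, whatever its limiting spectral radius. For elliptic Gaussian plants, the transition occurs when the foci of the spectrum cross the unit circle.

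## I. Introduction

Large systems usually have many more states than actuators, so a structural hypothesis is useful only if it can be met with few inputs. For controllability, one generic input suffices when the state matrix has simple eigenvalues. Work on actuator design therefore concentrates on sparsity [2] or control cost [3].

Talebi, Alemzadeh, Rahimi and Mesbahi [1] introduced *regularizability* as the hypothesis behind their Data-Guided Regulation (DGR) algorithm, which controls an unknown plant from one trajectory. They characterized it by matrix inequalities and suggested using these to design the input matrix. We ask how many columns that matrix needs. The question concerns the eigenvalues, or Ritz values, of orthogonal compressions of the state matrix.

For symmetric matrices, interlacing describes the Ritz values completely [4]. For normal matrices, Malamud [5] solved the problem in codimension one and gave necessary conditions in higher codimension. Pereira [6] proved that the critical points of the characteristic polynomial of any complex matrix form the spectrum of a compression. Other results treat normal compressions [7] or Krylov subspaces [8]. To our knowledge, the attainable distributions in growing codimension have not been described, even for general normal matrices.

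The contributions are as follows. (1) For bounded real matrices with a limiting Brown measure, we determine all Ritz distributions attainable in codimension $o(n)$. No normality or randomness is assumed. (2) We deduce the smallest spectral radius that $o(n)$ inputs can approach. (3) For normal models with $r_*<1$, any fixed fraction of $n$ inputs gives regularizability on a ball of plants whose radius does not depend on $n$. (4) We compute the threshold for rotation-invariant and elliptic spectra.

Section II fixes notation and Section III poses the problem. Section IV gives the main results, and Section V constructs the inputs. Examples and concluding remarks follow in Sections VI and VII.

## II. Mathematical Preliminaries

A *frame* is a real matrix $Q$ with orthonormal columns. The matrix $Q^\top TQ$ is a *compression* of $T$, and its codimension is that of $\mathcal R(Q)$. We write $\chi_T$ for the characteristic polynomial, $\rho(T)$ for the spectral radius, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. If $[Q\;B]$ is orthogonal, Jacobi's identity gives

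$$\chi_{Q^\top TQ}(z)=\chi_T(z)\det\big(B^\top(z-T)^{-1}B\big).\tag{1}$$

Spectra are multisets, and $[\Gamma]$ is the counting measure of $\Gamma$. Measures are finite, positive and compactly supported. *Self-conjugate* means invariant under complex conjugation. The *pair* $\lambda$ is the root multiset of $q_\lambda(z)=(z-\lambda)(z-\bar\lambda)$; it is a double point if $\lambda$ is real. A sequence $T_n$, of any sizes, has *law* $\mu$ if $n^{-1}[\operatorname{spec}T_n]\to\mu$ weakly.

We use two elementary facts throughout.

*Blocks.* Partition the spectrum of a real matrix into self-conjugate parts. The real Schur form makes the matrix block upper triangular, with diagonal blocks having these spectra in any prescribed order. Compressing the diagonal blocks separately compresses the whole matrix, and the resulting spectrum is the union of theirs. In particular, any part can be discarded. Norms never increase.

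*Splitting.* Suppose a bounded real sequence has law $\mu_1+\dots+\mu_s$, with each $\mu_i$ self-conjugate. Then its spectra split into self-conjugate parts with laws $\mu_i$. After discarding $o(n)$ eigenvalues, the $i$th part can be arranged in *couples*. Each couple is self-conjugate and lies, uniformly, within $o(1)$ of a pair $\lambda\in\operatorname{supp}\mu_i$ with $\operatorname{Im}\lambda\ge0$, called its *label*. To see this, allocate eigenvalues proportionally in a slowly refining grid, and couple neighbouring real eigenvalues.

Let $U_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. We write $\nu\preceq\mu$ if the two measures have equal mass and $U_\nu\le U_\mu$ on $\mathbb C$. This is the *balayage order*.

Suppose $\nu\preceq\mu$, and let $H$ be the convex hull of $\operatorname{supp}\mu$. Outside $H$, the function $U_\mu-U_\nu$ is nonnegative, superharmonic and zero at infinity, so it vanishes there. Thus $\nu$ is supported in $H$, and $\nu=\mu$ if $H$ has no interior. Green's formula and mollification give

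$$\int h\,d\nu\le\int h\,d\mu\qquad\text{for every $h$ subharmonic near $H$.}\tag{2}$$

Conversely, (2) for all continuous subharmonic $h$ on $\mathbb C$ implies $\nu\preceq\mu$: use constants and truncated logarithms. Finally, dividing the mean of a potential over $|\zeta-z|=t$ by $\log t$ and letting $t\to0$ shows that

$$\nu\preceq\mu\ \Longrightarrow\ \nu(\{z\})\ge\mu(\{z\}).\tag{3}$$

## III. Problem Setup

Consider the real system $x_{t+1}=Ax_t+Bu_t$, and let $\widetilde A=\Pi_{\mathcal R(B)^\perp}A$. The pair $(A,B)$ is *regularizable* if $\rho(\widetilde A)<1$.

Under DGR with zero input penalty, $x_{t+1}=\widetilde Ax_t+\Pi_{\mathcal R(B)}Az_t$, where the $z_t$ are mutually orthogonal [1]. At most $n$ of them are nonzero, so regularizability gives $x_t\to0$.

If the frame $Q$ spans $\mathcal R(B)^\perp$, then $\widetilde A$ and $Q^\top AQ$ have the same nonzero eigenvalues.

**Definition 1.** For $r>0$, let $m_r(A)$ be the least rank of a real $B$ with $\rho(\widetilde A)<r$. Equivalently, it is the least codimension of a compression with spectral radius below $r$.

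Thus $m_1(A)$ is the number of inputs that regularizability requires. The moduli of the eigenvalues say little about it.

**Example 1.** Let $g>1$. Clearly $m_1(gI)=n$. Now let $Ae_j=ge_{j+1}$, with indices modulo $n$. Every eigenvalue again has modulus $g$. However, the compression to $e_1^\perp$ is nilpotent, so $m_1(A)=1$.

**Remark 1.** Take $n=g=3$ in this example and add the input direction $e_2-e_3$. The remaining compression is the scalar $3/2$. So an extra input can destroy regularizability, contrary to the comment closing Section IV of [1].

To compare systems of different sizes we use the following assumption.

**Assumption 1.** The matrices $A_n\in\mathbb R^{n\times n}$ satisfy $\|A_n\|\le L$. For each $z\in\mathbb C$, the empirical distribution of the singular values of $A_n-z$ converges to a measure $\varsigma_z$.

The index $n$ may range over any infinite set. Since singular values are Lipschitz in $z$, every bounded sequence has a subsequence satisfying Assumption 1.

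The *limiting Brown measure* [9] is the probability measure $\beta$ with

$$U_\beta(z)=\int\log t\,d\varsigma_z(t)\qquad(z\in\mathbb C).$$

It is self-conjugate and supported in $|z|\le L$. For normal matrices it is the law of $A_n$.

**Definition 2.** The *regularization radius* of $\beta$ is

$$r_*(\beta)=\inf\{r\ge0:\ \text{some $\nu\preceq\beta$ is supported in }|z|\le r\}.$$

## IV. Systems Regularizable with Few Inputs

**Theorem 1.** *Under Assumption 1, a measure $\nu$ is the law of a sequence of compressions of $A_n$ of codimension $o(n)$ if and only if $\nu$ is self-conjugate and $\nu\preceq\beta$.*

*Proof of necessity.* Let $C_n$ be the compressions. They are real, so $\nu$ is self-conjugate, and it has mass one. Put $f(t)=\log\max(t,\varepsilon)$. Weyl's majorant theorem and the inequality $\sigma_j(C_n-z)\le\sigma_j(A_n-z)$ give

$$\sum_jf(|\lambda_j(C_n)-z|)\le\sum_jf(\sigma_j(C_n-z))\le\sum_{j=1}^nf(\sigma_j(A_n-z))+o(n).$$

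Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

Sufficiency is proved in Section V. We first draw the consequences for input design.

**Theorem 2.** *Under Assumption 1:*

1. *If $r>r_*(\beta)$, then $m_r(A_n)=o(n)$.*
2. *If $0<r<r_*(\beta)$, then $\liminf m_r(A_n)/n>0$.*
3. *For $r\ge0$, we have $r\ge r_*(\beta)$ if and only if $\int h\,d\beta\ge\min_{|z|\le r}h(z)$ for every continuous subharmonic $h$ on $\mathbb C$.*

*Proof.* For the first claim, take $\nu\preceq\beta$ supported in $|z|<r$ and average it with its conjugate. Apply Theorem 1 and discard the $o(n)$ eigenvalues of modulus at least $r$.

If the second claim failed, some subsequence of compressions of codimension $o(n)$ would have a law supported in $|z|\le r$. This contradicts Theorem 1.

For the third, apply the minimax theorem to $\int h\,d\nu-\int h\,d\beta$, with $\nu$ ranging over probability measures on the disc. The stated inequalities hold exactly when one such $\nu$ satisfies $\nu\preceq\beta$. They are also preserved under limits in $r$. ∎

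At $r_*=1$ the Brown measure cannot decide regularizability, as the sequences $(1\pm1/n)I$ show.

The inputs in Theorem 2 depend on $A_n$. For normal matrices, an approximate model is enough.

**Corollary 3.** *Let $A_n$ be real, normal and bounded, with law $\mu$, and let $r_*(\mu)<r<1$. For each $\varepsilon>0$ there are $\delta,K>0$ such that, for all large $n$, some $B_n$ of rank at most $\varepsilon n$ satisfies*

$$\|(\Pi_{\mathcal R(B_n)^\perp}A')^t\|\le Kr^t\qquad\text{whenever }t\ge0\text{ and }\|A'-A_n\|\le\delta .$$

*In particular, DGR with $B_n$ regulates every plant in this ball.*

*Proof.* There is a closed weak neighbourhood of $\mu$ with the following property. Every real normal matrix of large size $k$, with norm at most $L$ and eigenvalue distribution in that neighbourhood, has $m_r\le\varepsilon k/2$. Otherwise a sequence of counterexamples would contradict Theorem 2.

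Write $A_n$ as an orthogonal sum of $2\times2$ blocks, dropping at most one dimension. Partition the blocks randomly into groups of $N$. For a large fixed $N$ and all large $n$, the law of large numbers gives a partition in which all but a fraction $\varepsilon/4$ of the groups have distribution in the neighbourhood. Discard the other groups and any incomplete one.

The remaining groups lie in a fixed compact set of matrices. By a finite cover, each has a compression $C$ of codimension at most $\varepsilon N$ and a matrix $P$ with

$$I\le P\le K_0I,\qquad C^\top PC\le r^2P-\gamma I,$$

where $K_0,\gamma>0$ are uniform. The direct sum $Q^\top A_nQ$ satisfies the same inequalities. Hence $C'=Q^\top A'Q$ satisfies $C'^\top PC'\le r^2P$ if $\delta$ is small, independently of $n$. Finally, $(QQ^\top A')^t=QC'^{\,t-1}Q^\top A'$ for $t\ge1$. ∎

## V. Construction of the Inputs

The construction has three ingredients. First, a compression makes the eigenvalues follow $\beta$. Second, certain finite spectra distributed nearly as $\beta$ can be compressed nearly to $\nu$ at small cost. These spectra are sensitive to perturbation, so the third ingredient steers the eigenvalues onto them exactly.

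### A. Attaining the Brown Measure

**Lemma 4.** *Under Assumption 1, some sequence of compressions of codimension $o(n)$ has law $\beta$.*

This is an analogue, for compressions, of Śniady's regularization by additive noise [10]. The proof is in the Appendix.

### B. Collapsing a Spectrum

Part (a) of the next lemma is a real, weighted form of Pereira's theorem [6]. For normal matrices the weighted form is in [5].

**Lemma 5.** *Let $T$ be real and let the weights $w_j$ be positive.*

*(a) Suppose $T$ has simple eigenvalues $\lambda_j$, and conjugate eigenvalues have equal weights. Then the zeros of $\sum_jw_j/(z-\lambda_j)$ form the spectrum of a compression. Moreover, every real $k\times k$ matrix $T$ has a compression with characteristic polynomial $\chi_T'/k$.*

*(b) Suppose $T$ is diagonalizable and $\chi_T=q_\omega\prod_j(z-x_j)^2$, with $\omega$ nonreal and the $x_j$ real and distinct. Then the zeros of $w_0/(z-\omega)+\sum_jw_j/(z-x_j)$, together with their conjugates, form the spectrum of a compression.*

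*Proof.* Normalize the weights to sum to one. Write $T=\sum V_jT_jW_j$, where $W_iV_j=\delta_{ij}I_d$ and $\sum V_jW_j=I$. In (a), take $d=1$, with conjugate rows $W_j$ for conjugate eigenvalues. In (b), take $d=2$ and all factors real, with $\chi_{T_0}=q_\omega$ and $T_j=x_jI$ for $j\ge1$.

Over real matrices $B$ with $d$ independent columns, maximize

$$\sum_jw_j\log|\det W_jB|-\tfrac12\log\det B^\top B .$$

This function depends only on $\mathcal R(B)$, is upper semicontinuous, and is finite for generic $B$. So the maximum is attained at a frame $B$ for which every $X_j=W_jB$ is invertible.

The matrix $\sum w_jX_j^{-1}W_j$ is real, and stationarity says that it equals $B^\top$. Hence $B^\top V_j=w_jX_j^{-1}$ and

$$B^\top(z-T)^{-1}B=\sum_jw_jX_j^{-1}(z-T_j)^{-1}X_j .$$

Both descriptions of the spectrum now follow from (1). Equal weights give $\chi_T'/k$. This extends to repeated eigenvalues by approximation, since frames form a compact set. ∎

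For self-conjugate multisets, write $\Gamma\to\Theta$ if every real matrix with spectrum $\Gamma$ has a compression with spectrum $\Theta$. This relation is transitive and respects unions. Differentiating $q_\lambda^N-s^N$ and discarding the root of $q_\lambda'$ gives

$$\{\text{roots of }q_\lambda^N-s^N\}\ \to\ N-1\text{ copies of the pair }\lambda .\tag{4}$$

Thus $2N$ eigenvalues on a lemniscate collapse to its foci at the cost of two inputs.

Such steps generate the whole balayage order. The proof adapts the envelope argument that Bu and Schachermayer [11] used for Jensen measures.

**Proposition 6.** *Let $\nu\preceq\mu$ be self-conjugate probability measures. Let $\Omega\supset\operatorname{supp}\mu$ be bounded, open, convex and self-conjugate. There are multisets $\Gamma\to\Theta$ in $\Omega$ for which $([\Gamma]/|\Gamma|,[\Theta]/|\Gamma|)$ is arbitrarily close to $(\mu,\nu)$.*

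*Proof.* The weak closure of these pairs of measures is convex, by taking unions. Suppose it omits $(\mu,\nu)$. Separation gives continuous functions $\varphi,\psi$ on $\overline\Omega$, which we may take invariant under conjugation, such that $\int\varphi\,d\mu<\int\psi\,d\nu$ and $h=\varphi$ satisfies

$$\sum_\Gamma h\ge\sum_\Theta\psi\qquad\text{whenever }\Gamma\to\Theta\text{ in }\Omega.\tag{5}$$

The separating constant has been absorbed into $\varphi$.

Let $h$ be any bounded, upper semicontinuous, conjugation-invariant function on $\Omega$ satisfying (5). For $s\ge0$ with $\{|q_\lambda|\le s\}\subset\Omega$, let $h[\lambda,s]$ be the average of $h$ over the two roots of $q_\lambda=se^{it}$ and over $t$. Put $\hat h(\lambda)=\inf_sh[\lambda,s]$. Then $\inf h\le\hat h\le h$, and $\hat h$ is conjugation-invariant. It is upper semicontinuous by Fatou's lemma, because each $s$ is allowed on an open set of $\lambda$.

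The function $\hat h$ also satisfies (5). Given $\Gamma\to\Theta$, choose an allowed $s_\lambda$ for each $\lambda\in\Gamma$. By (4), the union of the root multisets of $q_\lambda^N-s_\lambda^N$ compresses to $2(N-1)$ copies of $\Gamma$, and hence of $\Theta$. Apply (5) to this relation and divide by $2N$. Riemann sums of a bounded upper semicontinuous function have upper limit at most its integral. Therefore $\sum_\Gamma h[\lambda,s_\lambda]\ge\sum_\Theta\psi$, as required.

Iterate $h\mapsto\hat h$, starting from $\varphi$. The decreasing limit $h$ is upper semicontinuous and satisfies (5). Taking $\Gamma=\Theta$ to be one pair gives $\psi\le h\le\varphi$. By monotone convergence, $h(\lambda)\le h[\lambda,s]$ for every allowed $s$.

For small $s>0$, the number $h[\lambda,s]$ is the boundary mean of $h$ over a small conformal disc centered at $\lambda$. Such means reproduce harmonic functions, and it follows that $h$ is subharmonic. Indeed, suppose that $h$ minus a harmonic function is nonpositive on a circle and has a positive maximum inside. At a rightmost maximum point, the mean inequality fails.

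Now (2) gives

$$\int\psi\,d\nu\le\int h\,d\nu\le\int h\,d\mu\le\int\varphi\,d\mu,$$

a contradiction. ∎

### C. Placing Eigenvalues Exactly

We need two tools. The first creates a small number of prescribed eigenvalues. Its method comes from the theory of the essential numerical range; see [12]. Put

$$D_\theta=\begin{pmatrix}\operatorname{Re}\theta&\operatorname{Im}\theta\\-\operatorname{Im}\theta&\operatorname{Re}\theta\end{pmatrix}.$$

**Lemma 7.** *Fix $L$ and a self-conjugate measure $\mu$ whose support has a convex hull $H$ with nonempty interior. There is an open set $\mathcal W\subset\mathbb R^{2\times2}$ containing $D_\theta$ for all $\theta\in\operatorname{int}H$, such that each compact $\mathcal K\subset\mathcal W$ has a constant $c>0$ with the following property.*

*Let $E_n$ be real with $\|E_n\|\le L$ and law $\mu$, and let $n$ be large. For any $k\le cn$ and $Z_1,\dots,Z_k\in\mathcal K$, every subspace of codimension at most $cn$ contains a frame $Q$ with $Q^\top E_nQ=\operatorname{diag}(Z_1,\dots,Z_k)$.*

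*Proof.* Let $\mathcal W_0$ consist of the matrices $Z$ that are approximately attainable in the following sense. For each $\delta>0$ there is $c>0$ such that, for every such sequence and all large $n$, every subspace of codimension at most $cn$ contains a frame with $\|Q^\top E_nQ-Z\|<\delta$.

We first show that $D_\lambda\in\mathcal W_0$ for $\lambda\in\operatorname{supp}\mu$. Fix $\delta<1/2$ and let $p$ be half the mass of the open $\delta$-disc about $\lambda$. For large $n$, there is a complex invariant subspace of dimension at least $pn$ whose eigenvalues all lie in that disc. Take $c=p\delta$ and intersect this subspace with the complexification of the given one. The intersection has dimension $k\ge pn/2$, and the compression of $E_n$ to it has normalized trace $\lambda+O(\delta)$.

Let $v=k^{-1/2}\sum\xi_jf_j$, where the $f_j$ are an orthonormal basis of the intersection and the $\xi_j$ are independent uniform phases. The quantities $v^\top v$, $v^\top E_nv$, and the deviation of $v^*E_nv$ from the normalized trace all have mean square $O(1/k)$. Choose $v$ making all three $o(1)$. Orthonormalizing $\sqrt2\,[\operatorname{Re}v\ \operatorname{Im}v]$ gives the compression $D_\lambda+O(\delta)$.

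Next, frames can be chosen successively so that each is orthogonal to $v$, $E_nv$ and $E_n^\top v$ for all earlier columns $v$. This adds at most six to the codimension per frame, and makes the joint compression block diagonal. For such frames $Q_i$ and convex weights $t_i$, the frame $\sum\sqrt{t_i}\,Q_i$ gives the compression $\sum t_iQ_i^\top E_nQ_i$. Hence $\mathcal W_0$ is convex and contains $D_\theta$ for all $\theta\in H$.

Taking one column from each of two such frames shows that $\operatorname{diag}(x,x')\in\mathcal W_0$ for $x,x'\in H\cap\mathbb R$. The set $\mathcal W_0$ is also invariant under orthogonal similarity. For real $\xi\in\operatorname{int}H$, it therefore contains all small symmetric and all small skew-symmetric perturbations of $\xi I$. By convexity, $\mathcal W=\operatorname{int}\mathcal W_0$ contains $\xi I$, and hence every $D_\theta$ with $\theta\in\operatorname{int}H$.

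Finally, choose finitely many points of $\mathcal W_0$ whose convex hull contains $\mathcal K$ even after they are slightly perturbed. For each $Z_i$, realize these points approximately by successive frames as above. Then take the convex combination that equals $Z_i$ exactly. The total codimension used is $O(cn)$, which is permitted if $c$ is small. ∎

The second tool moves many eigenvalues slightly, at the cost of six auxiliary ones.

Say that $T$ *reaches* a real monic polynomial $p$ if, for some $\delta>0$, every real matrix within $\delta$ of $T$ has compressions realizing all real monic polynomials of the same degree within $\delta$ of $p$. This relation is open in $(T,p)$, and one $\delta$ serves any compact set of such $(T,p)$. If a compression of $T$ reaches $p$, so does $T$.

**Lemma 8.** *Let $a<\xi<b$ be real, let $\operatorname{Im}\omega>0$, and put $S_\eta z=(1-\eta)z+\eta\xi$. Let $K_1,\dots,K_M$ be disjoint compact sets such that either*

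*(i) all lie in the open upper half-plane, or*

*(ii) all lie in $\{x\in(a,b):|x-\operatorname{Re}\omega|\le\frac14\operatorname{Im}\omega\}$.*

*Let $\mathcal T$ be the compact set of real $T$ with $\|T\|\le L$ and $\chi_T=q_aq_bq_\omega\prod_jq_{\lambda_j}$, where $\lambda_j\in K_j$. For all sufficiently small $\eta>0$, every $T\in\mathcal T$ reaches $\prod_jq_{S_\eta\lambda_j}$.*

*Proof.* Given distinct nonreal pairs $\lambda_j$ and a real eigenvalue $e$, a *move toward $e$* applies Lemma 5(a) to their block. It replaces them by the zeros of

$$\frac1{z-e}+\sum_js_j\Big(\frac1{z-\lambda_j}+\frac1{z-\bar\lambda_j}\Big),\qquad s_j>0.\tag{6}$$

*Case (i).* Keep the pairs $\lambda_j$ and one copy each of $a$ and $b$. Move toward $b$ with weights $s_j$, then toward $a$ with weights $s_j'$. Near zero weights, the new points are real-analytic in all the data and equal

$$\lambda_j+s_j(b-\lambda_j)+s_j'(a-\lambda_j)+O(|s|^2+|s'|^2).$$

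The derivative in $(s,s')$ is invertible because no $\lambda_j$ is real.

Write $\xi=tb+(1-t)a$ with $0<t<1$. Uniformly over $\prod K_j$, the inverse function theorem gives weights

$$s_j=t\eta+O(\eta^2),\qquad s_j'=(1-t)\eta+O(\eta^2)$$

that produce the points $S_\eta\lambda_j$. These weights are positive and the Jacobian is invertible. So the solution persists under small changes of the matrix and the target.

*Case (ii).* Write $x_j=\lambda_j$. By openness and compactness, it suffices to show that each $T\in\mathcal T$ reaches $\prod(z-x_j)^2$. We lift the double points off the axis and then bring them back.

*Lifting.* We claim that $T$ has a compression whose spectrum consists of $a$, $b$ and pairs

$$x_j+y_j(\alpha_j+i),\qquad|\alpha_j|\le\tfrac12,\tag{7}$$

with all $y_j>0$ arbitrarily small.

Put the semisimple double points in a block with the pair $\omega$. Lemma 5(b), with $w_0=1$ and $w_j=\varepsilon$, moves them to $x_j+\varepsilon(\omega-x_j)+O(\varepsilon^2)$. This has the form (7).

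Put the defective double points in a block $T'$ with one copy of $a$. Let $P_j$ be their spectral projectors, and write $(T'-x_j)P_j=r_j\ell_j^\top$. The $r_j$ are independent, the $\ell_j$ are independent, and $\ell_i^\top r_j=0$ for all $i,j$. So these vectors are jointly independent.

Let $v_0$ be a unit left eigenvector for $a$, so that $v_0^\top P_j=0$. For $v=v_0+\varepsilon v_1+\varepsilon^2v_2$,

$$v^\top(z-T')^{-1}v=\frac{1+O(\varepsilon)}{z-a}+\sum_j\Big(\frac{w_j}{z-x_j}+\frac{\gamma_j}{(z-x_j)^2}\Big),$$

where $w_j=\varepsilon v_1^\top P_jv_0+O(\varepsilon^2)$ and $\gamma_j=(v^\top r_j)(\ell_j^\top v)$. Choose $v_1,v_2$ as follows.

- If $\ell_j^\top v_0\ne0$, prescribe $v_1^\top r_j=1/(\ell_j^\top v_0)$. Then $\gamma_j\sim\varepsilon$ and $w_j=O(\varepsilon)$.
- If $\ell_j^\top v_0=0$, then $P_jv_0$ is a multiple of $r_j$. Prescribe $v_1^\top r_j=0$ and $\ell_j^\top v_1=v_2^\top r_j=1$. Then $\gamma_j\sim\varepsilon^3$ and $w_j=O(\varepsilon^2)$.

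In both cases $w_j^2=o(\gamma_j)$. By (1) and Rouché's theorem, the compression to $v^\perp$ has eigenvalues $x_j\pm i\sqrt{\gamma_j(x_j-a)}\,(1+o(1))$. This proves the claim.

*Returning.* Put $z=x_j+y_j\zeta$ near $x_j$. Describe the local quadratic factor $y_j^2((\zeta-\alpha)^2+\kappa)$ by its coordinates $(\alpha,\kappa)$, initially $(\alpha_j,1)$. Take $s_j=y_jd_j/|e-x_j|$ in (6). The zeros near $x_j$ solve

$$\big((\zeta-\alpha)^2+\kappa\big)F_j+\frac{2d_j(\zeta-\alpha)}{|e-x_j|}=0,$$

where $F_j$ collects the other terms of (6). It is analytic in all variables through $y=0$, where it equals $1/(x_j-e)$. The new coordinates are therefore analytic too. At $y=0$ they equal $(\alpha+d_j\operatorname{sgn}(e-x_j),\ \kappa-d_j^2)$.

At $y=0$, a move toward $b$ followed by a move toward $a$ thus gives

$$(\alpha_j+d_j-d_j',\ 1-d_j^2-d_j'^2).$$

This vanishes at $d_j,d_j'=\frac12\big(\sqrt{2-\alpha_j^2}\mp\alpha_j\big)\in(0,1)$. The Jacobian there is $-2(d_j+d_j')\ne0$. The intermediate pair is nonreal because $d_j<1$.

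By the implicit function theorem, a solution with these properties exists for small $y$, uniformly in $|\alpha_j|\le\frac12$. For fixed $y$, it persists under small changes of the simple starting spectrum and of the target quadratics. So the lifted compression reaches $\prod(z-x_j)^2$. ∎

### D. Proof of Sufficiency in Theorem 1

By Lemma 4, we may replace $A_n$ by compressions with law $\beta$. By (3), the atomic part of $\beta$ is also a part of $\nu$. Split off a block with that law and leave it alone.

It remains to compress a sequence with nonatomic law $\mu$ to a self-conjugate law $\nu_0\preceq\mu$. Let $H$ be the convex hull of $\operatorname{supp}\mu$. If $H$ has no interior, then $\nu_0=\mu$ and we are done.

Otherwise, fix a real $\xi\in\operatorname{int}H$ and $0<\varepsilon<1/3$. Split the spectrum into three *reserves*, each with law $\varepsilon\mu$, and a *main part* with law $(1-3\varepsilon)\mu$. Lemma 7 will always be applied with the measure $\varepsilon\mu$.

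*Step 1: Forming batches.* Choose a closed ball $\mathcal B\subset\mathcal W$ about $\xi I$, and let $c_1$ be its constant in Lemma 7.

The endpoints of $H\cap\mathbb R$ carry no mass. So there are $y_0>0$ and a compact real interval $J\subset\operatorname{int}H$ containing $\xi$, such that $\mu$ gives mass less than $c_1/4$ to the complement of $J\cup\{|\operatorname{Im}z|\ge y_0\}$. Choose real $a,b\in\operatorname{int}H$ with $J\subset(a,b)$, and $y_1>0$ with $J+iy_1\subset\operatorname{int}H$.

Cut $J$ into intervals of length at most $y_1/4$, and assign to each the point $\omega$ at height $y_1$ above its midpoint. Assign $\omega=\xi+iy_1$ to the set $\{\operatorname{Im}z\ge y_0\}$. Call these finitely many sets *regions*. Let $c_2$ be the constant of Lemma 7 for the finite set consisting of $D_a$, $D_b$ and all the $D_\omega$. Fix $M\ge2/c_2$.

Since $\mu$ is nonatomic, each region splits into $M$ sets of equal mass. Approximate these from inside by compact sets $K_1,\dots,K_M$. Group the couples of the main part into *batches*, each having one label in every $K_j$ of one region. If the approximation is close enough, the leftover couples contain at most $c_1n$ eigenvalues.

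*Step 2: Making every couple movable.* We claim that there are $\eta\in(0,\varepsilon)$ and $\delta>0$ with the following property for large $n$. All couples of the main part can be replaced simultaneously by arbitrary pairs $\theta$ satisfying

$$|\theta-S_\eta\lambda|<\delta,\tag{8}$$

where $\lambda$ is the label of the couple.

There are at most $n/(2M)$ batches, so the first reserve can supply the pairs $a,b,\omega$ for each. By compactness, the block of a batch and its three pairs lies within $o(1)$ of a matrix in $\mathcal T$ whose $\lambda_j$ are within $o(1)$ of the labels. Lemma 8 gives $\eta$ and $\delta$ for all batches.

The leftover couples and the second reserve form a block

$$\begin{pmatrix}T&X\\0&E_n\end{pmatrix},$$

where $T$ is block triangular with $2\times2$ diagonal blocks $T_i$. The kernel of $X$ has codimension at most $c_1n$. For any $Z_i\in\mathcal B$, Lemma 7 gives a frame $Q$ with $XQ=0$ and $Q^\top E_nQ=\operatorname{diag}(Z_i)$. The frame

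$$\begin{pmatrix}\sqrt{1-\eta}\,I\\ \sqrt\eta\,Q\end{pmatrix}$$

then gives a block triangular compression with diagonal blocks $(1-\eta)T_i+\eta Z_i$.

The map $Z\mapsto\chi_Z$ is open on $\mathbb R^{2\times2}$, because the determinant is a nondegenerate indefinite quadratic form on traceless matrices. This openness is uniform on compact sets. After decreasing $\delta$, the claim therefore holds for the leftover couples too.

*Step 3: Matching and collapsing.* Choose an open, convex, self-conjugate $\Omega$ with $S_\eta H\subset\Omega$ and $\overline\Omega\subset\operatorname{int}H$. Let $c_3$ be the constant of Lemma 7 for $\{D_\theta:\theta\in\overline\Omega\}$. The constants $\eta,\delta,c_3$ are now fixed.

The image measures satisfy $S_\eta\nu_0\preceq S_\eta\mu$. Apply Proposition 6 to their normalizations to obtain $\Gamma\to\Theta$. Take $2k_n$ copies of $\Gamma$, where $2k_n|\Gamma|/n\to(1-3\varepsilon)\mu(\mathbb C)$, and view them as a collection of target pairs.

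Partition the closed upper half of $\overline\Omega$ into finitely many cells of diameter less than $\delta$, whose relative boundaries are null for $S_\eta\mu$. Within each cell, match target pairs to the points $S_\eta\lambda$. If $[\Gamma]/|\Gamma|$ is close enough to the normalization of $S_\eta\mu$, at most $c_3n$ targets remain unmatched.

Produce the matched targets by (8), produce the others from the third reserve, and discard everything else. The spectrum is now exactly $2k_n$ copies of $\Gamma$. Compress it to $2k_n$ copies of $\Theta$.

The resulting law can be made arbitrarily close to $(1-3\varepsilon)S_\eta\nu_0$, which tends to $\nu_0$ as $\varepsilon\to0$. A diagonal choice gives compressions with law $\nu_0$. Together with the atomic block they have law $\nu$. Since $\nu$ has mass one, the total codimension is $o(n)$. ∎

## VI. Examples

The threshold can often be found from the eigenvalues alone.

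**Corollary 9.** *Let $A_n\in\mathbb R^{n\times n}$ be bounded, with law $\mu$.*

1. *If $\mu$ is rotation invariant, then $m_r(A_n)=o(n)$ for every $r>0$.*
2. *Let $\mu$ be uniform on the ellipse $\{g(w+\tau\bar w):|w|\le1\}$, where $g>0$ and $-1<\tau<1$. Then $m_r(A_n)=o(n)$ for $r>2g\sqrt{|\tau|}$, and $\liminf m_r(A_n)/n>0$ for $0<r<2g\sqrt{|\tau|}$.*

*Proof.* It suffices to treat subsequences satisfying Assumption 1. Theorem 1 gives $\mu\preceq\beta$. By (2), all measures below $\beta$ have the same moments $\int z^k$. Hence

$$\sup_{k\ge1}\Big|\int z^k\,d\mu\Big|^{1/k}\le r_*(\beta)\le r_*(\mu).\tag{9}$$

In the first case $\delta_0\preceq\mu$, by the mean value inequality. This also covers the ellipse with $\tau=0$.

For $\tau\ne0$, put $\psi_s(w)=g(w+\tau s^2/w)$, which equals $g(w+\tau\bar w)$ on $|w|=s$. For subharmonic $h$, the mean of $h\circ\psi_s$ over $|w|=t$ is convex in $\log t$ and invariant under $t\mapsto|\tau|s^2/t$. So it is smallest at $t=s\sqrt{|\tau|}$, where $|\psi_s|\le2g\sqrt{|\tau|}$. Averaging over $s\in(0,1)$ with density $2s$ gives $r_*(\mu)\le2g\sqrt{|\tau|}$.

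The same parametrization gives

$$\int z^{2k}\,d\mu=\frac1{k+1}\binom{2k}{k}(g^2\tau)^k .$$

So the two bounds in (9) coincide, and Theorem 2 applies. ∎

**Example 2.** Let $A_n=gX_n/\sqrt n$ with $g>1$, where $X_n$ has independent standard real Gaussian entries. Almost surely, the norms are bounded and the law is uniform on the disc of radius $g$ [13]. A fraction $1-g^{-2}$ of the modes is unstable, yet $m_1(A_n)=o(n)$.

The choice of directions matters. If $B_n$ is independent of $A_n$ and has rank $\alpha n$, the compression is again Gaussian, and its eigenvalues fill a disc of radius $g\sqrt{1-\alpha}$. Such a design needs $\alpha\ge1-g^{-2}$.

**Example 3.** Now let opposite entries of the Gaussian matrix have correlation $\tau\in(-1,1)$, and let $g>0$. Almost surely, the norms are bounded and the law is the ellipse of Corollary 9 [14]. Its foci have modulus $2g\sqrt{|\tau|}$. Thus $o(n)$ inputs suffice if $4g^2|\tau|<1$, and a positive fraction of $n$ is necessary if $4g^2|\tau|>1$.

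## VII. Conclusion

For bounded plants with a limiting Brown measure, $o(n)$ inputs can move the spectrum of $\widetilde A$ to exactly the self-conjugate distributions below that measure in the balayage order. Away from the critical value $r_*=1$, this decides whether a vanishing fraction of inputs can make the system regularizable.

The proof gives no rate for the $o(n)$ term, and the input directions need not be sparse. We have proved a robustness margin independent of dimension only for normal models. We have also not determined the exact fraction of inputs needed when $r_*>1$.

## Appendix: Proof of Lemma 4

Fix nonreal points $z_1,\dots,z_k$. We first show that there is $c>0$, depending only on these points and $L$, with the following property. For every real $n\times n$ matrix $A$ with $\|A\|\le L$ and every $m<n$, some compression $C$ of codimension $m$ satisfies

$$|\det(C-z_i)|\ge c^m\prod_{j\le n-m}\sigma_j(A-z_i),\qquad i=1,\dots,k.\tag{10}$$

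By approximation, we may assume that each $G_i=(A-z_i)^{-1}$ exists. Its symmetric part is

$$\tfrac12(G_i+G_i^\top)=G_i\big(\tfrac12(A+A^\top)-z_i\big)G_i^\top ,$$

which has norm at least $\|G_i\|\,|\operatorname{Im}z_i|/(L+|z_i|)$. Considering its real and imaginary parts gives a real unit vector $v_i$ for which $|v_i^\top G_iv_i|$ is at least half of this.

On a real space of dimension at most $k$, any $k$ nonzero quadratic forms are simultaneously nonzero at some unit vector. By compactness, that vector can be chosen so that each form attains a fixed fraction of its maximum modulus. Applying this to the span of the $v_i$ gives one real unit vector $v$ with

$$|v^\top G_iv|\ge c\|G_i\|\qquad\text{for all }i.$$

Compress to $v^\perp$. The determinant at $z_i$ is multiplied by $v^\top G_iv$. The new resolvent, extended by zero, is

$$G_i-\frac{G_ivv^\top G_i}{v^\top G_iv}.$$

Repeat this step $m$ times. After $j$ steps the resolvent differs from $G_i$ by rank at most $j$, so its norm is at least $\sigma_{j+1}(G_i)=1/\sigma_{n-j}(A-z_i)$. Multiplying the $m$ factors proves (10).

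Now choose nonreal $z_1,z_2,\dots$ such that the points $(z_i,U_\beta(z_i))$ are dense in the graph of $U_\beta$ over $\{z\notin\mathbb R:U_\beta(z)>-\infty\}$. Apply (10) to $A_n$ with $m=\lceil\varepsilon n\rceil$.

Since $\varsigma_{z_i}$ has no atom at zero, the singular values in (10) exceed some fixed $t_0\in(0,1)$ for large $n$. Comparing with $\sum_{j\le n}\log\max(\sigma_j,t_0)$ gives, for $i\le k$,

$$\liminf_n\frac1n\log|\det(C_n-z_i)|\ge U_\beta(z_i)+\varepsilon\log c-\varepsilon\log(1+L+|z_i|).$$

For each $k$, choose $\varepsilon<1/k$ so that the loss is below $1/k$. Then let $k$ increase slowly with $n$. This gives compressions of codimension $o(n)$ for which the lower limit is at least $U_\beta(z_i)$ for every $i$.

Let $\nu$ be any subsequential law of these compressions. Upper semicontinuity of the logarithm gives $U_\nu(z_i)\ge U_\beta(z_i)$. Upper semicontinuity of $U_\nu$ and density in the graph then give $U_\nu\ge U_\beta$ off the real axis. The necessity part of Theorem 1 gives the reverse inequality. Hence $\nu=\beta$. ∎
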